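# Single-Trajectory Coercivity for Generic Monotone Interaction Kernels

Claude

*Autonomous unpublished manuscript*

## 1 New setting

This note concerns the recovery of the kernel $a$ from one solution of

$$\dot x_i=\frac1N\sum_{j=1}^N F[a](x_j-x_i),\qquad F[a](y)=a(|y|)\frac{y}{|y|},\qquad x_i\in\mathbb R^d, \tag{1}$$

observed on $[0,T]$, with independent $\mu_0$-distributed initial positions. Bongini, Fornasier, Hansen and Maggioni [1, 2] obtain convergence of least squares estimators to $a$ by *assuming* that the mean-field limit of the least squares functional is coercive in $L_2$. We depart from their approach in two respects.

1.) We do not pass to the limit, where coercivity on the whole of $L_2$ is false. We prove instead that the functional computed from the one observed trajectory is coercive on the whole of $L_2(J)$, where $J\subset(0,\infty)$ is a compact interval of distances. The constant is $N^{-1-\varepsilon}$, and the exponent $1$ is optimal. Thus finitely many agents determine $a$ on $J$ exactly and stably, given $a$ outside $J$, although each velocity mixes on the order of $N$ unknown values.

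2.) Our statement concerns *almost every* kernel, and it fails for the linear one. We assume $d\ge3$, a sufficiently smooth kernel with $\inf a'>0$, and an initial law smoothed by a Gaussian. The result holds with probability tending to one as $N\to\infty$.

### 1.1 Admissible kernels

Fix $d\ge3$, $T>0$ and $J=[r_1,r_2]$ with $0<r_1<r_2$. Put $J^+=[r_1/2,2r_2]$ and $R=6r_2+2$. Let $\mu_0=\nu*\varphi$, where $\nu$ is a compactly supported probability measure and $\varphi$ is a centred isotropic Gaussian density. Define

$$X^s=\{a:\ F[a]\in C^s(\mathbb R^d)\text{ has bounded derivatives of orders }1,\dots,s,\ \ \inf a'>0\}.$$

Fix $\Psi\in C_c^\infty(-2,2)$ with $\Psi'=1$ on $[-1,1]$. For $a_0\in X^s$ consider

$$a(r)=a_0(r)+\sigma\sum_{m\ge2}\ \sum_{\gamma\ge2^m}\xi_{m,\gamma}\,2^{-m(s+1)}\,\Psi''(2^mr-\gamma), \tag{2}$$

with independent $\xi_{m,\gamma}$, uniform on $[-1,1]$. The amplitude $\sigma>0$ is any number small enough that all these kernels satisfy $\kappa\le a'\le1/\kappa$ for some $\kappa>0$. They then lie in $X^s$ with uniform bounds. "Almost every kernel" means every $a_0$, every such $\sigma$, and almost every $\xi$.

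Given $\varepsilon\in(0,1)$, put

$$\varepsilon_1=\varepsilon/10,\qquad \alpha=\varepsilon_1/(100d),\qquad \beta=\alpha/100.$$

We take an integer $q$, and then $s$, sufficiently large in terms of $d$ and $\varepsilon$. Throughout, $N$ is large. Constants $c,C$ depend only on the fixed data, and not on $N$, $\xi$ or any frequency. The symbol $\lesssim$ allows a factor $C(\log N)^C$.

### 1.2 Stability of the flow

Write $r_{ij}=|x_j-x_i|$ and $e_{ij}=(x_j-x_i)/r_{ij}$, and also $r_f$ for an unordered pair $f$. The agents follow the flow $\Phi_t$ of the field $v(t,x)=\frac1N\sum_jF[a](x_j(t)-x)$. The matrix $-Dv$ is symmetric with spectrum in $[\kappa,1/\kappa]$. Hence the distance $r$ between any two flow lines satisfies

$$-r/\kappa\le\dot r\le-\kappa r. \tag{3}$$

Let $B$ be the centred ball of radius $\log N$. If all agents start in $B$, then $\Phi_t(B)\subset B$, and the time derivatives up to order $s$ of flow lines in $B$ are $\lesssim1$.

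**Lemma 1.1.** *Let $\mathcal X\subset B^N$ have diameter at most $\Delta$ in the maximum norm. There are at most $\exp(N^\beta)$ flows, generated by initial data in $\mathcal X$, such that every solution starting in $\mathcal X$ satisfies, for one of them,*

$$|x_i(t)-\Phi_t(x_i(0))|\le\Delta N^{-2d-20}\qquad\text{for all }i,t.$$

*Proof.* By Gronwall's lemma and differentiation of (1), the fields generated by $\mathcal X$ form a set of diameter $\lesssim\Delta$ in $C^{s-1}([0,T]\times B)$. By the Kolmogorov–Tikhomirov entropy bound, the logarithm of its covering number at uniform precision $\Delta N^{-2d-21}$ is $\lesssim N^{(2d+21)(d+1)/(s-1)}$. This is below $N^\beta$ for large $s$. Apply Gronwall's lemma again. □

The next lemma says that a fine bump in the kernel moves an agent, to leading order, only while one of its distances lies in that bump.

**Lemma 1.2.** *Let two kernels (2) differ only at the level $\delta=2^{-m}$. Write*

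$$\tilde a-a=\sum_\gamma\zeta_\gamma\delta^{-1}\Psi''(\cdot/\delta-\gamma),\qquad z=\sup_\gamma|\zeta_\gamma|.$$

*Take common initial data in $B^N$, and assume $\zeta_\gamma=0$ whenever $\gamma\delta$ is within $2\delta$ of an initial distance. Then*

$$|\tilde x_k-x_k-Y_k|\lesssim z\delta,\qquad Y_k=\frac1N\sum_{l\ne k}\sum_\gamma\zeta_\gamma\Psi'(r_{kl}/\delta-\gamma)\frac{e_{kl}}{\dot r_{kl}}. \tag{4}$$

*Proof.* The function $\Omega=\sum\zeta_\gamma\Psi'(\cdot/\delta-\gamma)$ is supported in $[1/2,\infty)$ and has a primitive of size $O(z\delta)$ supported there. By (3) and integration by parts,

$$\Big|\int_0^t\Omega(r_{kl})g\Big|\lesssim z\delta\|g\|_{C^1}.$$

Denote the right side of (1) by $\mathbf F[a](x)$ and put $h=\tilde x-x$. Then

$$\dot h=\mathbf F[\Omega'](x)+\big(\mathbf F[\tilde a](\tilde x)-\mathbf F[\tilde a](x)\big).$$

Since $\Omega$ vanishes at the initial distances, another integration by parts shows that the first term integrates to $Y$, up to an error $\lesssim z\delta$. Gronwall's lemma gives $|h|\lesssim z$.

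The second term is $\mathsf Mh+O(z\delta^{-2}|h|+|h|^2)$ with $\mathsf M=D\mathbf F[a](x)$. Moreover $z\le\delta^3$ and $|\int_0^t\mathsf MY|\lesssim z\delta$. Gronwall's lemma for $h-Y$ gives (4). □

### 1.3 Learning $a$

The error functional of [1], evaluated at $\widehat a=a+b$, is

$$E_N(a+b)=\frac1T\int_0^T\frac1N\sum_i\Big|\frac1N\sum_{j\ne i}b(r_{ij})e_{ij}\Big|^2dt.$$

Its mean-field limit is $\frac1T\iint|F[b]*\mu_t|^2d\mu_t\,dt$. As $\mu_t$ has a density, this limit tends to zero along $b=\mathbf 1_J\cos(\lambda\,\cdot)$, $\lambda\to\infty$. So it is not coercive on $L_2(J)$.

We use two time cutoffs with values in $[0,1]$:

- $\chi_1\in C_c^\infty(0,T)$ is fixed and equals $1$ on $[\kappa^2T/4,T/2]$.
- $\chi_2\in C_c^\infty(1/N,T)$ equals $1$ on $[2/N,T/2]$, and $\|\chi_2^2\|_{C^q}\le CN^q$.

For either cutoff $\chi$, define $T_{ij}b=\chi\,b(r_{ij})e_{ij}$. By (3), these operators from $L_2(J^+)$ to $L_2(0,T;\mathbb R^d)$ have norm at most $C$. Put $Ab=(\sum_{j\ne i}T_{ij}b)_i$, and write $A_1,A_2$ to specify the cutoff. Then

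$$\|Ab\|^2\le TN^3E_N(a+b),\qquad A^*A=D+O,\qquad O=\sum_{i,j,k\text{ distinct}}T_{ik}^*T_{ij}. \tag{5}$$

Here $D=\sum T_{ij}^*T_{ij}$ is multiplication by $\sum_{i\ne j}\chi^2/|\dot r_{ij}|$, with each term evaluated at the time, if any, when $r_{ij}=r$. We will see that $D\asymp N^2$. The trivial bound for $O$ is $N^3$, and the main task is to beat $N^2$ at all high frequencies.

Fix compactly supported orthonormal wavelets of class $C^q$ with $q$ vanishing moments. Let $P_p$ be the projection onto the wavelets of level $p$ whose support meets $J$. Put

$$p_0=\lceil5\alpha\log_2N\rceil,\qquad p_1=\lfloor6\alpha\log_2N\rfloor.$$

For $b\in L_2(J)$ and $p\ge p_0$, write $b_{\ge p}=\sum_{p'\ge p}P_{p'}b$ and $b_{<p}=b-b_{\ge p}$. Both are supported in $J^+$. For $b\in\operatorname{ran}P_p$, the derivatives and primitives $b^{(k)}$, $|k|\le q$, are supported in $J^+$ and satisfy $\|b^{(k)}\|\le C2^{kp}\|b\|$.

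We need two elementary estimates. Since $|b(\tilde r)-b(r)|\le\int_{-\eta}^\eta|b'(r+y)|dy$ when $|\tilde r-r|\le\eta$,

$$\|b(\tilde r)-b(r_{ij})\|_{L_2(0,T)}\le C\eta\|b'\|\qquad\text{if }\|\tilde r-r_{ij}\|_\infty\le\eta\le r_1/4. \tag{6}$$

Also, $T_{ik}^*T_{ij}$ is a weighted composition operator, so the chain rule gives

$$\|T_{ik}^*T_{ij}b\|_{H^q(J^+)}\lesssim\|\chi^2\|_{C^q}\|b\|_{H^q}. \tag{7}$$

### 1.4 Properties of the trajectory

Put $\theta_0=N^{-d-3}$ and $\delta_0=N^{-2d-12}$.

**Lemma 1.3.** *For every $\xi$, the following event $\mathcal G$ has probability tending to one.*

*(G1) All agents satisfy $|x_i(0)|\le\log N-1$.*

*(G2) For each $r\in J^+$, at least $cN^2$ pairs satisfy $e^{\kappa T/4}\le r_{ij}(0)/r\le e^{\kappa T/2}$. Each agent stays at distance at least $R$ from at least $cN$ others.*

*(G3) At no time are three agents within $\theta_0$ of a line, or $d+2$ agents within $\theta_0$ of a hyperplane. At most $N^{3-\alpha/2}$ ordered triples ever come within $N^{-\alpha}$ of a line.*

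*(G4) For all $k$ and $t,t'\in[0,T]$, at most $N^{1/2}$ agents $l$ satisfy $|r_{kl}(t)-r_f(t')|\le\delta_0$ for some pair $f\ne\{k,l\}$.*

*Proof.* **Step 1:** Gaussian tails give (G1). The law of large numbers, a finite cover of $J^+$, and (3) give (G2).

Change the initial positions of at most $d+2$ agents, with largest displacement $H$. Gronwall's lemma in the $\ell_1$ norm shows that $v$ changes by at most $CH/N$. The largest displacement of these agents at time $t$ is therefore at least $cH$. Consequently their joint law at time $t$ has density at most $C$.

The triples in $B$ within $\theta$ of a line have volume $\lesssim\theta^{d-1}\le\theta^2$. The $(d+2)$-tuples within $\theta$ of a hyperplane have volume $\lesssim\theta^2$. Using a time grid of mesh $\theta$, a given tuple ever enters such a set with probability $\lesssim\theta$. The union bound and Markov's inequality give (G3).

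**Step 2:** By Lemma 1.1 and a time grid, it suffices to treat a fixed flow and fixed $k,t,t'$, with tolerance $2\delta_0$ and failure probability $Ce^{-\sqrt N}$. We may restrict to initial points that lie in $B$ and are $\theta_0$-separated.

Reveal agent $k$ first and then the others in order. Call $l$ *bad* if the points revealed so far obey this restriction and $l$ has a coincidence as in (G4) with a pair $f$ of revealed agents. For a given $f$, the conditional probability is bounded as follows.

- If $l\notin f$, it is $\lesssim\delta_0$.
- Suppose $f=\{k',l\}$ and $|t-t'|\ge\delta_0^{1/2}$, say $t<t'$. By (3), $r_{kl}(t)-r_{k'l}(t')$ increases with slope at least $c\delta_0^{1/2}$ as $x_l(t)$ moves along a ray from $x_k(t)$. The probability is $\lesssim\delta_0^{1/2}$.
- If $f=\{k',l\}$ and $|t-t'|<\delta_0^{1/2}$, then $x_l(t)$ lies in a slab of width $\lesssim\delta_0^{1/2}/\theta_0=N^{-3}$ around a bisecting hyperplane.

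So each $l$ is bad with conditional probability at most $1/N$. The probability of at least $\sqrt N/6$ bad agents is at most $e^{-\sqrt N}$.

If (G4) fails, relabel the agents other than $k$ at random. Each offending agent becomes bad with probability at least $1/3$. With probability at least $1/5$, a sixth of them do. Exchangeability bounds the failure probability by $5e^{-\sqrt N}$. □

On $\mathcal G$, (3) and (G2) imply, for both cutoffs,

$$cN^2\le D\le CN^2\quad\text{on }J^+. \tag{8}$$

For the same reason, the time-averaged distribution of the observed distances has density between $c$ and $C$ on $J$. Thus our norm is equivalent to the empirical version of the weighted norm in [1]. By (G3), for every agent $k$, time and unit vector $e$,

$$|e_{kl}\cdot e|\ge\theta_0/N\quad\text{for all but at most }d\text{ agents }l\ne k. \tag{9}$$

## 2 The main result

**Theorem 2.1.** *Let $d\ge3$ and $\varepsilon\in(0,1)$. There is $s=s(d,\varepsilon)$ with the following property. Fix $T$, $J$, $\mu_0=\nu*\varphi$, $a_0\in X^s$ and $\sigma$ as in Section 1.1. For almost every kernel $a$ in (2), with probability tending to one over the initial positions,*

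$$E_N(a+b)\ge N^{-1-\varepsilon}\|b\|_{L_2(J)}^2\qquad\text{for all }b\in L_2(J). \tag{10}$$

*On a subspace of codimension at most $N^\varepsilon$, the constant can be replaced by $c/N$. On no subspace of finite codimension can it exceed $C/N$.*

Suppose that (10) holds and $a$ is known outside $J$. Then $a|_J$ is the only element of $L_2(J)$ consistent with the trajectory.

There is also stability. Let the velocities be observed with an arbitrary error of root mean square $\eta$, and let $\widehat a_V$ be the least squares estimator over a closed subspace $V\subset L_2(J)$. Since $E_N(a+b)\le C\|b\|^2$, the triangle inequality gives

$$\|\widehat a_V-a\|_{L_2(J)}\le CN^{(1+\varepsilon)/2}\big(\operatorname{dist}_{L_2(J)}(a,V)+\eta\big).$$

For exact data, the estimators therefore converge as $V\uparrow L_2(J)$ with $N$ fixed, without any a priori bound on the competitors.

We treat low and intermediate frequencies in two lemmas, which hold for every $\xi$.

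**Lemma 2.2.** *Let $V_N$ be spanned by the scaling functions of level $p_1$ whose support meets $J$. With probability tending to one, $\|A_2b\|\ge N^{1-2\varepsilon_1}\|b\|$ for all $b\in V_N$.*

*Proof.* Put $\Lambda=2^{p_1}$, so that $\Lambda^{d+2}\le N^{\varepsilon_1/10}$. Let $\|b\|=1$ and $u=F[b]*\mu_0^N$, where $\mu_0^N$ is the initial empirical measure.

**Step 1:** We have $|\widehat{F[b]}|\le C$. Since $\|b\|_{H^1}\le C\Lambda$, also $\int_{|\omega|\le C\Lambda}|\widehat{F[b]}|^2\ge c$. Discard a small fixed ball around $\omega=0$.

Outside that ball, $\cos(\omega\cdot x_1(0))$ has variance bounded below. By the Berry–Esseen theorem, the probability that $|\widehat{\mu_0^N}(\omega)|\le\Lambda^{-d-1}N^{-1/2}$ is at most $C\Lambda^{-d-1}$. The set of such $\omega$ with $|\omega|\le C\Lambda$ has expected volume $O(1/\Lambda)$. Plancherel's theorem gives, with probability tending to one and uniformly in $b$,

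$$\|u\|_{L_2(\mathbb R^d)}\ge c\Lambda^{-d-1}N^{-1/2}. \tag{11}$$

**Step 2:** Let $U_\theta=\{\varphi\ge N^{-\theta}\}$. We show that (11) remains true on the ball $U=U_{\varepsilon_1}$. We may assume $\|u\|_{L_2(U)}\le N^{-1/2}$.

Write $u=\bar u+\tilde u$ with $\bar u=F[b]*\mu_0$. For fixed $b$ we have $\mathbb E|\tilde u(x)|^2\le CN^{-1}\varphi(x)e^{C|x|}$. Sum over an orthonormal basis of $V_N$ and apply Markov's inequality. With probability tending to one,

$$\int|\tilde u|^2\varphi^{-1/2}\le\Lambda^2/N\qquad\text{for all unit }b\in V_N.$$

Thus $\|\tilde u\|_{L_2(U^c)}\le\Lambda N^{-1/2-\varepsilon_1/4}$ and $\|\bar u\|_{L_2(U)}\le C\Lambda N^{-1/2}$.

The quotient $\bar u/\varphi$ is the Laplace transform of a measure with bounded mass and bounded support. On $U_2$ it is therefore within $N^{-2}$ of its Taylor polynomial of degree $k=O(\log N/\log\log N)$. The radii of $U_2$ and $U_{\varepsilon_1/2}$ have bounded ratio. So the supremum of this polynomial on $U_2$ is at most $C^k=N^{o(1)}$ times its $L_2(U_{\varepsilon_1/2})$ norm. Hence

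$$|\bar u|\le\varphi\,\Lambda N^{-1/2+\varepsilon_1/2+o(1)}\quad\text{on }U_2.$$

Outside $U_2$ use $|\bar u|\le C\varphi e^{C|x|}$. We obtain $\|\bar u\|_{L_2(U^c)}\le\Lambda N^{-1/2-\varepsilon_1/2+o(1)}$. Both tails are negligible in (11).

**Step 3:** Put $h=\Lambda^{-2}$. With probability tending to one, every grid cube of side $h$ within distance $1$ of $U$ contains at least $N^{1-2\varepsilon_1}$ agents. In each cube select an agent minimizing $|u|$.

On a cube of side $Ch$, the selected points control the supremum of any polynomial of degree below $q$, by Markov's polynomial inequality. The Taylor remainder of $u$ is at most $Ch^q\Lambda^{q+1/2}\le N^{-2}$. Therefore

$$\sup_U|u|^2\le CN^{2\varepsilon_1-1}\sum_i|u(x_i(0))|^2+N^{-3}.$$

The functions $g_i=\frac1N\sum_jb(r_{ij})e_{ij}$ satisfy $|g_i(0)|=|u(x_i(0))|$ and $\|g_i\|_{C^q}\lesssim\Lambda^{q+1/2}$. Taylor's theorem in time gives

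$$|g_i(0)|^2\le Ch^{-1}\int_h^{2h}|g_i|^2+N^{-3}.$$

Altogether $\frac1N\sum_i\int_h^{2h}|g_i|^2\ge N^{-1-3\varepsilon_1}$. As $\chi_2=1$ on $[h,2h]$, the claim follows. □

**Lemma 2.3.** *With probability tending to one, for both cutoffs,*

$$\|P_{p'}OP_p\|\le N^{2-\alpha/20}\qquad\text{whenever }p_0\le p\le N^\beta,\quad p\le p'\le p+2\log_2N. \tag{12}$$

*Proof.* **Step 1:** We resample the initial positions on the scale $\Delta=N^{3\alpha}2^{-p}\le N^{-2\alpha}$. Take $0\le\psi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Give agent $i$ the label $Q\in\mathbb Z^d$ with probability $\psi(x_i(0)/\Delta-Q)$, and condition on all labels. The positions remain independent and lie in cubes of side $2\Delta$.

We may assume that some configuration in the product of these cubes satisfies $\mathcal G$. Let $\mathcal P$ be its set of at most $N^{3-\alpha/2}$ exceptional triples from (G3). Apply Lemma 1.1 to the product of cubes. By (6), it suffices to prove (12), with half the bound, for each fixed flow of the resulting net.

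For a fixed flow the trajectories are independent. The derivatives of order $k\le q$ of the density of $x_i(t)$ are bounded by $C\Delta^{-k}$ times the transported uniform density of its cube.

**Step 2:** Let $\mathbb E_j$ denote integration over $x_j(0)$. Integrating by parts $q$ times in the radial variable about $x_i(t)$, and then using Minkowski's inequality in time, gives

$$\|\mathbb E_jT_{ij}P_p\|\le C(2^p\Delta)^{-q}\le N^{-3}.$$

The same holds at level $p'$. Thus $P_{p'}OP_p=\sum H_{ijk}+O(1)$, where

$$H_{ijk}=\big((1-\mathbb E_k)T_{ik}P_{p'}\big)^*(1-\mathbb E_j)T_{ij}P_p.$$

Suppose $(i,j,k)\notin\mathcal P$. Whenever $r_{ij},r_{ik}\in J^+$, the sine of the angle between $e_{ij}$ and $e_{ik}$ is at least $cN^{-\alpha}$. In the variable $x_i(t)$ consider the vector field

$$W=-\frac{e_{ij}-(e_{ij}\cdot e_{ik})e_{ik}}{1-(e_{ij}\cdot e_{ik})^2}.$$

It satisfies $W\cdot\nabla r_{ij}=1$, $W\cdot\nabla r_{ik}=0$, $|W|\le CN^\alpha$ and $|DW|\le CN^{2\alpha}$. One integration by parts along $W$ in $\mathbb E_i[b(r_{ij})\tilde b(r_{ik})\,e_{ij}\cdot e_{ik}]$, followed by Cauchy–Schwarz in time, yields

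$$\|\mathbb E_iH_{ijk}\|\le CN^\alpha(2^p\Delta)^{-1}=CN^{-2\alpha}.$$

**Step 3:** Decompose

$$H=(1-\mathbb E_i)H+\mathbf 1_{\mathcal P^c}\mathbb E_iH+\mathbf 1_{\mathcal P}\mathbb E_iH.$$

For each of the three resulting sums $Z$, expand $\mathbb E\operatorname{tr}(Z^*Z)^{n/2}$ with even $n\asymp N^{2\beta}$. The $3n$ indices have at most $(3n)^{3n}$ coincidence patterns. In a nonzero term, no index in a $j$- or $k$-position occurs only once. So there are at most $2n$ distinct indices. For the first sum no index at all occurs only once, so there are at most $3n/2$.

For the third sum, fix a pattern and choose a maximal family of $M$ factors with pairwise disjoint indices.

- If $M\ge n/4$, membership in $\mathcal P$ leaves at most $N^{2n-\alpha n/8}$ choices of indices.
- If $M<n/4$, each remaining factor shares an index with the family. The number of distinct indices is then at most $3M+\frac32(n-M)\le\frac{15}8n$.

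The dimension factor $C2^p$ is harmless after taking $n$-th roots. Hence

$$\Big(\mathbb E\big\|\textstyle\sum H_{ijk}\big\|^n\Big)^{1/n}\le Cn^3\big(N^{3/2}+N^{2-2\alpha}+N^{2-\alpha/8}+N^{15/8}\big)=o(N^{2-\alpha/20}).$$

The failure probability is at most $e^{-n}$, which survives the union over the net and over $p,p'$. □

*Proof of Theorem 2.1.* **Step 1:** Theorem 4.1 below extends (12) to all $p\ge N^\beta$, except on an event whose intersection with $\mathcal G$ has joint probability at most $N^{-2}$. Sum over $N$ and use Fubini's theorem. For almost every $\xi$, with probability tending to one, $\mathcal G$ and Lemma 2.2 hold, and (12) holds for all $p\ge p_0$.

For $|p-p'|>2\log_2N$, (7) gives $\|P_{p'}OP_p\|\lesssim N^{3+q}2^{-q|p-p'|}$. By Schur's test, the compression of $O$ to the levels $p\ge p_0$ has norm at most $N^{2-\alpha/25}$. With (8), for both cutoffs,

$$cN\|b_{\ge p}\|\le\|Ab_{\ge p}\|\le CN\|b_{\ge p}\|,\qquad p\ge p_0. \tag{13}$$

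By (5), this gives the constant $c/N$ on $\{b:b_{<p_0}=0\}$, which has codimension at most $C2^{p_0}\le N^\varepsilon$.

**Step 2:** Put $y_p=\|b_{\ge p}\|$ and $w=\lfloor\alpha^2\log_2N/100\rfloor$. For $p-w\ge p_0$, write

$$\|A_1b_{\ge p}\|^2=\langle A_1b,A_1b_{\ge p}\rangle-\langle(D+O)(b_{\ge p-w}-b_{\ge p}),b_{\ge p}\rangle-\langle A_1^*A_1b_{<p-w},b_{\ge p}\rangle.$$

For $\chi_1$ we have $|D'|\lesssim N^2$, so $\|(1-P_p)DP_p\|\lesssim N^22^{-p}$. The middle term is therefore at most $2N^{2-\alpha/25}y_{p-w}y_p$ in modulus. By (7), the last term is $\lesssim N^32^{-qw}\|b\|y_p$. Thus (13) implies

$$y_p\le CN^{-1}\|A_1b\|+N^{-\alpha/30}y_{p-w}+N^{-2}\|b\|.$$

Starting at $p_1$, we can iterate this $\lceil60/\alpha\rceil$ times without going below $p_0$. Hence

$$y_{p_1}\le CN^{-1}\|A_1b\|+CN^{-2}\|b\|.$$

Lemma 2.2 and (13) give $\|b_{<p_1}\|\le N^{2\varepsilon_1}(N^{-1}\|A_2b\|+Cy_{p_1})$. Absorbing the small multiple of $\|b\|$ and using (5), we obtain $\|b\|^2\le CN^{1+4\varepsilon_1}E_N(a+b)$. This proves (10).

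**Step 3:** Let $I_\eta$ be the $\eta$-neighbourhood of the midpoint of $J$. By the density bound in Lemma 1.3, the probability that (G1) holds and some agent ever has two distances in $I_\eta$ simultaneously is $O_N(\eta)$. So almost surely on (G1) there is an $\eta$ for which this does not happen. On the infinite-dimensional space $L_2(I_\eta)$ all cross terms vanish, and $E_N(a+b)\le C\|b\|^2/N$. □

*Remark 1.* For $\varepsilon<1/2$, "almost every" cannot be replaced by "every". Take $a(r)=r$. Then $r_{ij}(t)=e^{-t}r_{ij}(0)$ and $e_{ij}$ is constant.

Fix a smooth $\psi\ne0$ supported in $J$. Approximate $\psi(r_{ij}(t))$ within $C/N$ by polynomials $\pi_{ij}$ of degree at most $\sqrt N$. The conditions $\sum_jz_{ij}\pi_{ij}e_{ij}\equiv0$ are $O(N^{3/2})$ linear equations in $z_{ij}=z_{ji}\in[-1,1]$. An extreme solution has only $O(N^{3/2})$ entries other than $\pm1$. Unbiased random rounding gives signs with

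$$\sum_i\int_0^T\Big|\sum_jz_{ij}\psi(r_{ij})e_{ij}\Big|^2dt\le CN^{3/2}.$$

The numbers $\log r_{ij}(0)$ are almost surely rationally independent. By Kronecker's theorem, the phases $\exp(\mathrm i\lambda\log r_{ij}(0))$ tend to these signs along some sequence $\lambda\to\infty$. Take real or imaginary parts of $\psi(r)\exp(\mathrm i\lambda\log r)$. The coercivity constant is then at most $CN^{-3/2}$, almost surely.

## 3 Lu, Maggioni et al.

The closest results concern coercivity *in expectation*, with many independent samples of the system as data.

i) That condition was developed in [3, 4, 5]. For conditionally independent positions it holds with constant $(N-1)/N^2$ [6, Lemma 2.8]. It is passed to the empirical functional on compact or finite-dimensional hypothesis spaces. Theorem 2.1 obtains the same exponent from one realization of the dependent dynamics, on the whole space $L_2(J)$.

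ii) For a single system, [2, Section 3.2] argues that coercivity should be generic, but the identification theorem there assumes it. The mean-field problem is ill-posed [7]. Inoue and Kalise [8] transfer an assumed mean-field identifiability to finite noisy systems, for a fixed dictionary. Here the information comes from the discreteness that the limit removes. We do not treat $d\le2$, non-monotone kernels, compactly supported $\mu_0$, or kernels unknown on all of $(0,\infty)$.

iii) Section 4 borrows ideas from other fields. Local sparsity removes the dimension factor from norms of random signings in Bilu–Linial [9], and Mohanty, O'Donnell and Paredes [10] combine bicycle-freeness with the trace method. Excluding orbit coincidences by perturbing at separated orbit points goes back to Kaloshin–Hunt [11]. Foldings are due to Stallings [12].

## 4 Analysis

The argument of Lemma 2.3 stops at frequencies exponential in a power of $N$, because it has only $N$ independent variables. Beyond that range we use the coefficients in (2).

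**Theorem 4.1 (High frequencies).** *Fix the initial positions. The $\xi$-probability that $\mathcal G$ holds and*

$$\|P_{p'}OP_p\|>N^{5/3}$$

*for one of the two cutoffs and some $p\ge N^\beta$, $p\le p'\le p+2\log_2N$, is at most $N^{-2}$.*

We first describe how distances recur at different times. A *pattern* is a finite connected bipartite multigraph with *time vertices* and *distance vertices*. Its edges are labelled by pairs of agents, with distinct labels at each vertex. An *$\eta$-realization* assigns $t_u\in[1/N,T]$ to each time vertex and $\varrho_v\ge r_1/4$ to each distance vertex, so that

$$|r_f(t_u)-\varrho_v|\le\eta\qquad\text{for every edge }uv\text{ with label }f.$$

The *rank* of a connected graph with $E$ edges and $V$ vertices is $E-V+1$. A *bicycle* is a pattern of rank $2$ and minimum degree at least $2$. We write $|G|$ for the number of edges. Maps between patterns preserve labels and vertex types, so they are locally injective.

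**Lemma 4.2.** *Let $G_0\to\dots\to G_k$ be surjective, non-injective maps of bicycles, with $|G_k|>0.99|G_0|$. Then $k\le2\log_2|G_0|$.*

*Proof.* Let $H_k\subset G_k$ consist of the vertices and edges with at least two preimages in $G_0$. It is a subgraph, by local injectivity. Let $H_j$ be its preimage in $G_j$.

Since $|H_j|\le|H_0|\le2(|G_0|-|G_k|)$, each $H_j$ is a proper subgraph. Its components therefore have rank at most one. The maps are bijective outside these subgraphs, so all $H_j$ have the same Euler characteristic. That is, they have the same number of tree components.

A tree component of $H_k$ has at least two tree components above it in $H_0$. So this number is zero, and each $H_j$ consists of at most two components, each containing exactly one cycle.

Each cycle of $H_j$ covers a cycle of $H_{j+1}$. If every cycle of $H_{j+1}$ were covered exactly once, local injectivity would make the map injective. Hence the product of the cycle lengths at least halves at each step. It starts at no more than $|G_0|^2$. □

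Let $\mathcal B_m$ be the event that no bicycle with at most $L=\lceil\log^2m\rceil$ edges has a $2^{-m/2}$-realization.

**Lemma 4.3.** *For fixed initial positions and $m\ge N^{\beta/2}$, we have $\mathbb P_\xi(\mathcal G\setminus\mathcal B_m)\le2^{-\sqrt m/2}$.*

*Proof.* Put $M=(4s+16)L$ and $\eta_j=2^{-m/M^j}$. We use only $j\le C\log^2L$. For these $j$ we have $\eta_j\le2^{-\sqrt m}$ and $N^L\le\eta_j^{-1/2}$.

Call a realization *$\eta$-exposed* if, for every time vertex $u$ and agent $k$, at least $d+10$ agents $l$ have both of the following properties:

- $r_{kl}(t_u)\ge R$.
- $r_{kl}(t_u)$ is more than $\eta/N$ away from all initial distances and from all $r_f(t_{u'})$ with $(f,u')\ne(\{k,l\},u)$.

**Step 1:** Work on $\mathcal G$. Suppose that a bicycle $G$ with $|G|\le L$ has an $\eta^{M/2}$-realization that is not $\eta$-exposed, where $\eta=\eta_j$. We replace it by a bicycle with an $\eta^{1/2}$-realization.

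*Case 1: two time vertices have values within $\eta$.* Identify them. Then repeatedly identify equally labelled edges at a common vertex, together with their other endpoints. By (3), each identification of vertices multiplies the tolerance by at most $N$. So the resulting pattern has an $N^L\eta$-realization.

Its rank is at most three. It has minimum degree at least two and a vertex of degree at least three, so its rank is at least two. If the rank is two, it is a proper quotient of $G$. If the rank is three, it consists of at most six arcs between branch vertices. Deleting the longest arc leaves a graph containing a bicycle with at most $\frac56|G|$ edges.

*Case 2: the times are $\eta$-separated.* Let $u,k$ violate exposure. By (G4) and $t_u\ge1/N$, at most $\sqrt N$ of the distances $r_{kl}(t_u)\ge R$ are within $\eta/N$ of an initial distance. By (G2), at least $cN$ of them are therefore within $\eta/N$ of some other $r_f(t_{u'})$. Choose one such $(f,u')$ for each $l$. Separation and (3) force $f\ne\{k,l\}$. By (G4), at least $c\sqrt N$ different vertices $u'$ occur. In particular $|G|$ is large.

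The vertices other than $u$ are covered by boundedly many paths that avoid $u$ and have at most $|G|/2$ edges. One such path $P$ contains three of the vertices $u'$, at mutual distance at least four along $P$.

For each of the three, take its neighbour in $P$ along the label $f$. If there is none, attach a new distance vertex by an edge with that label. Join this distance vertex to $u$ by an edge labelled $\{k,l\}$. That label is not already present there, since otherwise a time of $P$ would be within $\eta$ of $t_u$. We obtain a pattern of rank two with at most $|G|/2+6\le\frac56|G|$ edges and an $\eta$-realization. It contains a bicycle.

Now suppose that $\mathcal B_m$ fails, and iterate the replacement, noting that $\eta_j^{1/2}=\eta_{j+1}^{M/2}$. By Lemma 4.2, any run of more than $2\log_2L$ replacements reduces the size by at least one percent. So for some $1\le j\le C\log^2L$ we reach a bicycle with an $\eta_j$-exposed $\eta_j^{M/2}$-realization.

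**Step 2:** Fix $\eta=\eta_j$ and put $h=\eta^{M/2}$. Round the realization to a grid of mesh $h$. It becomes an $Nh$-realization, and the exposed distances remain isolated at scale $\eta/(2N)$. There are at most $N^{3L}$ labelled bicycles. One with $E$ edges has $E-1$ vertices, and hence at most $(N/h)^{E-1}$ grid assignments. Fix the bicycle and the assignment.

Choose a dyadic $\delta\in(\eta^2/2,\eta^2]$, and condition on the coefficients of all other levels. If the event under consideration occurs for some value of the level-$\delta$ coefficients, use that value to make the following choices.

At a time vertex $u$, the labels form a simple graph on the agents with at most four edges. Every nonempty subgraph of it has a vertex of degree one or two. By (G3), two directions at an agent make an angle with sine at least $\theta_0/N$. Removing such vertices successively shows that every unit vector $(\lambda_f)$ satisfies

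$$\Big|\sum_f\lambda_f\nabla_{x_k}r_f\Big|\ge N^{-C}\qquad\text{for some agent }k.$$

By (9), there is an exposed partner $l$ of $k$, belonging to none of these labels, for which the column

$$\Big(\frac{\nabla_{x_k}r_f\cdot e_{kl}}{N\dot r_{kl}}\Big)_f$$

has scalar product of modulus at least $N^{-C}$ with $\lambda$. Choose columns successively, with $\lambda$ orthogonal to those already chosen. This produces a square matrix whose inverse has norm at most $N^C$.

To each column associate the coefficient whose index $\gamma$ is nearest to $r_{kl}(t_u)/\delta$. We obtain $E$ distinct coefficients. By exposure, the bump of each contains no initial distance, and no other distance at any time of the realization.

Varying the whole level changes positions and velocities by $O(\delta^{s+1})$, so these properties persist. By Lemma 1.2, the map from the $E$ coefficients to the $E$ numbers $r_f(t_u)$ multiplies distances by at least $N^{-C}\delta^{s+2}$. The conditional probability of an $Nh$-realization is thus at most $(h\eta^{-2s-5})^E$.

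The union bound gives $N^{4L}h\,\eta^{-(2s+5)L}\le\eta$. Summing over $j$ completes the proof. □

**Lemma 4.4.** *Let a bipartite multigraph have $K$ vertices called clusters, of degree at most $N^2$, and other vertices called rows, of degree at most $N$. Consider closed walks of length $2n$, starting at a cluster, such that:*

- *no row is left by the edge on which it was just entered;*
- *at most $n/10$ edges are traversed exactly once;*
- *every subgraph of the support satisfies $E\le1.001\,V$.*

*There are at most $KC^nN^{8n/5}$ such walks.*

*Proof.* **Step 1:** An edge set $X$ of the support that meets $U$ rows and $W$ clusters satisfies $|X|\le U+2W$. Indeed, deleting rows of degree one preserves $|X|-U$. After that, $U\le|X|-U$, and the sparsity assumption gives the claim.

We use the matroid covering theorem [13]: a set is a union of independent sets of two matroids if every subset $X$ satisfies $|X|\le\operatorname{rk}_1X+\operatorname{rk}_2X$. Take the matroid of forests and the matroid allowing two edges at each cluster. Let $X'$ consist of the edges of $X$ at clusters of $X$-degree at least three, and let it meet $U'$ rows and $W'$ clusters. Then $\operatorname{rk}_1X\ge U'$ and $\operatorname{rk}_2X=|X\setminus X'|+2W'$, so the condition holds.

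The support therefore has a spanning tree with at most two non-tree edges at each cluster. Orient the tree towards the starting cluster, and all other edges towards their rows. Each row has one outgoing edge and each cluster has at most three.

**Step 2:** Let $k_v$ be the in-degree of $v$, and let $\Delta_v\in\{N,N^2\}$ be its degree bound. An oriented support is specified by listing the incoming edges of its vertices in breadth-first order and marking the tree edges. Since $\binom{\Delta}{k}\le(e\Delta/k)^k$,

$$\sum_{\text{oriented supports}}\ \prod_v(k_v/\Delta_v)^{k_v}\le KC^n. \tag{14}$$

On a fixed oriented support, give each outgoing edge at $v$ the transition weight $1/4$, and each incoming edge the weight $1/(4k_v)$. The weights at a vertex sum to at most one. So the weights of the walks sum to at most one, and so do the weights of their reversals.

Let $n_e$ be the number of traversals of $e$, and let $k_e,\Delta_e$ be the values at its head. The weights of a walk and its reversal have product $4^{-4n}\prod_ek_e^{-n_e}$. Cauchy–Schwarz and (14) give

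$$\sum_{\text{walks}}\ \prod_ek_e^{1-n_e/2}\Delta_e^{-1}\le KC^n.$$

The factor of $e$ is at least $\Delta_e^{-n_e/2}$ if $n_e\ge2$, and at least $N^{-1}\Delta_e^{-1/2}$ if $n_e=1$. Each passage through a row uses two different edges, at most one of which points to a cluster. Hence $\prod_e\Delta_e^{n_e}\le N^{3n}$. Every summand is therefore at least $N^{-3n/2-n/10}$. □

*Proof of Theorem 4.1.* Fix $p,p'$ and the cutoff. Put

$$m=\lfloor p/(s+5/2)\rfloor,\qquad\delta=2^{-m},\qquad z=\sigma\delta^{s+2}.$$

Then $2^pz\asymp\delta^{-1/2}$, and $\delta$ is smaller than every fixed negative power of $N$.

Call $\xi_\gamma=\xi_{m,\gamma}$ *free* if $\gamma\delta$ is more than $2\delta$ from every initial distance. Condition on all other coefficients. We may assume that $\mathcal G\cap\mathcal B_m$ holds for some value $\xi^*$ of the free ones. From now on, $r_{ij}$ and $e_{ij}$ refer to this fixed trajectory.

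**Step 1: localization.** Define $Y_k$ by (4) with $\zeta_\gamma=z(\xi_\gamma-\xi^*_\gamma)$, and put

$$\hat r_{ij}=r_{ij}+e_{ij}\cdot(Y_j-Y_i),\qquad\hat T_{ij}b=\chi\,b(\hat r_{ij})e_{ij}.$$

Since $|\dot Y_k|\lesssim z/\delta$, we still have $\|\hat T_{ij}\|\le C$. By Lemma 1.2 and (6), $\hat T_{ij}$ differs from the true operator on the levels $p,p'$ by at most $N^C\delta^{1/2}$.

Partition $[1/N,T]$ into equal windows $\tau$ of length $\asymp\delta/\log^2N$, with midpoints $t_\tau$. Every distance varies by $o(\delta)$ in a window. Call $\iota=(\tau,i,j)$ *active* if $r_{ij}(t_\tau)\in[r_1/3,3r_2]$. Only active triples contribute.

For each active triple, (G2), (G4) and (9) provide an agent $l$ such that, at time $t_\tau$:

- $r_{jl}\ge R$, so $l\ne i$ and $(\tau,i,l)$ is not active;
- $|e_{jl}\cdot e_{ij}|\ge\theta_0/N$;
- $r_{jl}$ is more than $\delta_0$ from all other current distances and all initial distances.

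Let $\gamma(\iota)$ be the integer nearest to $r_{jl}(t_\tau)/\delta$. The coefficient $\xi_{\gamma(\iota)}$ is free. On $\tau$, the function $\hat r_{ij}$ is affine in this coefficient, with slope of modulus at least $zN^{-C}$. Averaging $b(\hat r_{ij})$ over it gives a difference quotient of the primitive of $b$. The ranges of $\hat r_{ij}$ on the different windows have overlap $\lesssim1$, so

$$\Big\|\sum_\tau\mathbb E_{\gamma(\iota)}\mathbf 1_\tau\hat T_{ij}P_p\Big\|\le N^C(2^pz)^{-1}\le N^{C+1}\delta^{1/2}.$$

Put $S_\iota=(1-\mathbb E_{\gamma(\iota)})\mathbf 1_\tau\hat T_{ij}P_p$, and define $S'_\iota$ likewise at level $p'$. These operators have norm at most $C$, and

$$P_{p'}OP_p=\sum_{\tau}\ \sum_{i,j,k\text{ distinct}}(S'_{\tau,i,k})^*S_{\tau,i,j}+O(1). \tag{15}$$

**Step 2: a graph.** For a set $I$ of agents, restrict the sum in (15) to $i\in I$ and $j,k\notin I$. The full sum is eight times the average over $I$ of these restrictions.

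Split each restriction into $O(\log^3N)$ pieces. A piece prescribes the window number modulo $\lceil\log^3N\rceil$, and the four integers

$$\lfloor r_{ij}(t_\tau)/\delta\rfloor,\quad\lfloor r_{ik}(t_\tau)/\delta\rfloor,\quad\gamma(\tau,i,j),\quad\gamma(\tau,i,k)$$

modulo $100$. Let $Z$ be one piece. Group the integers in its four residue classes into *clusters*, by linking integers that differ by at most $10$. Each cluster has diameter at most $30$.

The *rows* are the pairs $(\tau,i)$. A triple $(\tau,i,j)$ occurring in $Z$ is an edge from its row to the cluster of $\lfloor r_{ij}(t_\tau)/\delta\rfloor$. Different windows of $Z$ are at least $c\delta\log N$ apart. By (3), a given pair of agents passes a given cluster in at most one of them. Thus clusters have degree at most $N^2$ and rows have degree at most $N$.

Put $n=2(N+2p)$ and expand $\mathbb E\operatorname{tr}(Z^*Z)^{n/2}$. Operators attached to different clusters act on disjoint sets of wavelets. So each nonzero term corresponds to a closed walk of length $2n$, and is determined by that walk. Since $j\ne k$, the walk satisfies the first condition of Lemma 4.4. We verify the other two.

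**Step 3: sparsity.** Let $G$ be the support of a walk with nonzero expectation. Call a window *simple* if it carries exactly one row of $G$.

Suppose that $\iota=(\tau,i,j)$ is traversed once and $\tau$ is simple. Since its factor is centred in $\xi_{\gamma(\iota)}$, some other factor $(\tau',i',j')$ must depend on that coefficient. By (4), some pair $f$ meeting $\{i',j'\}$ then satisfies

$$|r_f(t_{\tau'})-\gamma(\iota)\delta|\le3\delta.$$

If $\tau'=\tau$, then $i'=i$ and $f=\{j,l\}$. As $(\tau,i,l)$ is not active, this would force $j'=j$, a contradiction. Hence $\tau'\ne\tau$.

Form a pattern $\hat G$ as follows. Merge the rows of $G$ in each window into one time vertex, and label $(\tau,i,j)$ by $\{i,j\}$. For each $\iota$ just considered, join the cluster of $\gamma(\iota)$ to $\tau$ with label $\{j,l\}$ and to $\tau'$ with label $f$. Include repeated edges only once. The added clusters are new, because they lie beyond $R-1$, and each has degree at least two.

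Labels are distinct at every vertex, by the choice of $I$, of the clusters and of the windows. So $\hat G$ is a pattern with at most $6n$ edges and a $40\delta$-realization. By $\mathcal B_m$, it contains no bicycle with at most $L$ edges.

In any subgraph of $\hat G$, a ball of radius at most $L/10$ therefore spans no more edges than vertices. Otherwise two edges outside a breadth-first tree would produce such a bicycle. Since $\log n=O(\log m)=o(L)$, some ball of radius below $\lfloor L/10\rfloor$ grows by a factor at most $1.001$ when its radius increases by one. The edges meeting that ball number at most $1.001$ times its vertices. Removing it and repeating shows that every subgraph of $\hat G$ satisfies $E\le1.001V$. The same follows for $G$.

**Step 4: edges traversed once.** The rank of $\hat G$ is $x\le0.006n+2$. Each added edge contributes at least $1/2$ to it. Different once-traversed edges in simple windows give different added edges $(\tau,\{j,l\})$, so there are at most $2x$ of them.

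Each merger of two rows raises the rank by one. So at most $2x$ rows lie in non-simple windows. The edges traversed an odd number of times form a subgraph of $G$ with even degrees, and its non-isolated vertices satisfy $\sum(\deg-2)\le2x$. At most $6x$ of its edges therefore meet those rows.

In total, at most $8x\le n/10$ edges are traversed once.

**Step 5: conclusion.** The range of $P_p$ has dimension at most $C2^p$, and at most $C2^p$ clusters meet active triples. Lemma 4.4 gives

$$\mathbb E\|Z\|^n\le C4^p(CN^{8/5})^n.$$

By Markov's inequality, $\|Z\|\le2CN^{8/5}$ outside an event of probability $C4^{-N-p}$. Take the union over the $2^N$ sets $I$ and their pieces. By (15), $\|P_{p'}OP_p\|\le N^{5/3}$ with conditional probability at least $1-2^{-p}$.

Including the exceptional event of Lemma 4.3 and summing over $p,p'$ and both cutoffs, the probability in the theorem is at most

$$C\log N\sum_{p\ge N^\beta}\big(2^{-p}+2^{-c\sqrt p}\big)\le N^{-2}.\qquad\square$$

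## References

[1] M. Bongini, M. Fornasier, M. Hansen, M. Maggioni, *Interaction Kernel Learning in Multi-Agent Dynamical System*, note.

[2] M. Bongini, M. Fornasier, M. Hansen, M. Maggioni, *Inferring interaction rules from observations of evolutive systems I: The variational approach*, arXiv:1602.00342.

[3] F. Lu, M. Zhong, S. Tang, M. Maggioni, *Nonparametric inference of interaction laws in systems of agents from trajectory data*, arXiv:1812.06003.

[4] F. Lu, M. Maggioni, S. Tang, *Learning interaction kernels in heterogeneous systems of agents from multiple trajectories*, arXiv:1910.04832.

[5] Z. Li, F. Lu, M. Maggioni, S. Tang, C. Zhang, *On the identifiability of interaction functions in systems of interacting particles*, arXiv:1912.11965.

[6] X. Wang, I. Seroussi, F. Lu, *Optimal minimax rate of learning nonlocal interaction kernels*, arXiv:2311.16852.

[7] Q. Lang, F. Lu, *Identifiability of interaction kernels in mean-field equations of interacting particles*, Found. Data Sci. 5 (2023).

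[8] D. Inoue, D. Kalise, *Mesh-free weak-form regression for learning interaction kernels from particle trajectories*, arXiv:2611.18455.

[9] Y. Bilu, N. Linial, *Lifts, discrepancy and nearly optimal spectral gap*, Combinatorica 26 (2006).

[10] S. Mohanty, R. O'Donnell, P. Paredes, *Explicit near-Ramanujan graphs of every degree*, STOC 2020.

[11] V. Kaloshin, B. Hunt, *Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I*, Ann. of Math. 165 (2007).

[12] J. Stallings, *Topology of finite graphs*, Invent. Math. 71 (1983).

[13] J. Edmonds, D. R. Fulkerson, *Transversals and matroid partition*, J. Res. Nat. Bur. Standards 69B (1965).
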